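# Averaged Stochastic Gradient Descent on Riemannian Manifolds Is Globally Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tripuraneni, Flammarion, Bach and Jordan showed that a streaming average of stochastic gradient descent (SGD) on a Riemannian manifold attains the Cramér–Rao bound. They assume that the iterates never leave a convex compact region and converge to a given minimizer at a prescribed rate. We remove both assumptions. The objective may have several nondegenerate local minimizers and a non-isolated set of strict saddles excited by the noise. For every initialization, step-size constant and first-order retraction, the mean squared error of the average equals the Cramér–Rao term up to $O(n^{-2\alpha}+n^{\alpha-2})$, where $\alpha\in(1/2,1)$ is the step-size exponent. The expectation is taken over all trajectories. The noise needs only four moments, and this number cannot be lowered.

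## 1 Introduction

Many estimation problems ask for a minimizer of a function $f$ on a Riemannian manifold $\mathcal M$, given a stream of noisy gradients. In Euclidean space, averaging the iterates of SGD gives the optimal asymptotic covariance without knowledge of the Hessian (Ruppert, 1988; Polyak and Juditsky, 1992). Tripuraneni et al. (2018), henceforth TFBJ, extended this to manifolds. Their main theorem gives a central limit theorem and a mean squared error bound with the optimal leading constant.

That theorem is local. All iterates must lie almost surely in a compact set on which the retraction is invertible and the squared retraction distance is strongly convex. The second and fourth moments of the error of SGD are also assumed to decay at the right rates. These conditions exclude ordinary problems. For example, with the exponential map and nondegenerate Gaussian noise, the first iterate already has full support, so the confinement condition fails whatever the objective. TFBJ list its removal as an open direction. This raises the question: *does averaged Riemannian SGD attain the Cramér–Rao bound in mean square when it starts anywhere and moves freely?*

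Almost sure convergence and a local limit theorem do not settle this. An event of probability $1/n$, on which the iterates are delayed at a saddle or change basins late, can alter the leading constant. Moreover, the average is undefined when it meets the cut locus of the current iterate.

We answer the question affirmatively. Our contributions are:

- A global central limit theorem and mean squared error expansion for non-convex objectives, with the leading constant and remainder stated by TFBJ in the local case.
- A reduction showing that efficiency follows once the iterates visit small neighborhoods of the minimizers with high enough probability. This contains the theorem of TFBJ. We verify its hypothesis by a stretched-exponential bound on the time needed to pass all saddles.
- A proof that the geodesic average leaves the cut locus without any safeguard when $\alpha>2/3$, and an example showing that four noise moments are needed.

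### 1.1 Related Work

**Stochastic Optimization.** Non-asymptotic bounds with the optimal constant were proved by Bach and Moulines (2011) under strong convexity. Gadat and Panloup (2023) obtained them under a global Kurdyka–Łojasiewicz condition with a unique critical point. For general landscapes, limit theorems hold on the event of convergence or under an assumption of convergence (Pelletier, 1998; Dereich and Kassing, 2023; Davis et al., 2024). To our knowledge, no earlier result identifies the constant in the unconditional mean squared error for a general objective with saddles or several minimizers, even in $\mathbb R^d$.

**Saddle Points.** Almost sure avoidance goes back to Pemantle (1990) and Brandière and Duflo (1996). Later versions include Mertikopoulos et al. (2020), Hsieh et al. (2023) on manifolds, and Qiu et al. (2026). Finite-time results for tuned constant steps are given by Daneshmand et al. (2018), Fang et al. (2019) and Jin et al. (2021). Our noise condition is a form of the correlated negative curvature condition of Daneshmand et al. We borrow two ideas from Jin et al.: comparing two trajectories near a saddle, and converting displacement into decrease of $f$.

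**Riemannian Optimization.** Bonnabel (2013) proved convergence of Riemannian SGD to critical points. Recent work on inference for the average still operates in a convex region (Guan et al., 2026; Chang et al., 2026), and Guan et al. also retain the moment assumptions of TFBJ. For the particular problem of streaming PCA, Pham et al. (2026) prove first-order optimality of a two-phase averaged algorithm from a random start.

## 2 Results

Let $\mathcal M$ be complete and connected, and let $R$ be a retraction. Let $S$ be a finite nonempty set of nondegenerate local minimizers of $f$, and put $\delta(x)=d(x,S)$. We study

$$x_n=R_{x_{n-1}}\big(-\gamma_n\nabla f_n(x_{n-1})\big),\qquad \gamma_n=\gamma_1n^{-\alpha}.\tag{1}$$

Throughout, $\gamma_1>0$ and $\alpha\in(1/2,1)$ are arbitrary, as is the initial point, subject to $\mathbb E\,\delta(x_0)^2<\infty$.

The average of TFBJ uses $R^{-1}$, which need not exist globally. We therefore fix a set $\mathcal D\subset\mathcal M\times\mathcal M$ on which it does, and restart the average outside this set:

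$$\tilde x_0=x_0,\qquad \tilde x_n=\begin{cases}R_{\tilde x_{n-1}}\big(\tfrac1nR^{-1}_{\tilde x_{n-1}}(x_n)\big)&\text{if }(\tilde x_{n-1},x_n)\in\mathcal D,\\ x_n&\text{otherwise.}\end{cases}\tag{2}$$

A restart changes neither $x_n$ nor the counter $n$. The set $\mathcal D$ can be chosen from the geometry alone, and under the assumptions of TFBJ no restart occurs.

For $x_\star\in S$, let $\Sigma(x_\star)$ be the covariance of the noisy gradient at $x_\star$, and define

$$\Theta(x_\star)=\nabla^2f(x_\star)^{-1}\,\Sigma(x_\star)\,\nabla^2f(x_\star)^{-1}.$$

The assumptions are stated in Section 4. Assumptions 1–4 are regularity conditions. Assumption 5 says that the critical points outside $S$ are strict saddles excited by the noise.

**Theorem 1.** *Under Assumptions 1–5, the following hold.*

*(i) The sequences $x_n$ and $\tilde x_n$ converge almost surely to the same random point $x_\infty\in S$. Conditionally on any event $\{x_\infty=x_\star\}$ of positive probability,*

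$$\sqrt n\,R_{x_\star}^{-1}(\tilde x_n)\xrightarrow{D}\mathcal N\big(0,\Theta(x_\star)\big).$$

*(ii) The mean squared error satisfies*

$$\mathbb E\big[d^2(\tilde x_n,x_\infty)\big]=\frac1n\sum_{x_\star\in S}\mathbb P(x_\infty=x_\star)\operatorname{tr}\Theta(x_\star)+O(n^{-2\alpha})+O(n^{\alpha-2}).$$

*The same expansion holds for $\mathbb E\|R_{x_\infty}^{-1}(\tilde x_n)\|^2$, with any bounded extension of the local inverse.*

Theorem 1 combines the next two results.

**Theorem 2.** *Let Assumptions 1–4 hold. If $\liminf_n\delta(x_n)=0$ almost surely, then (i) holds. If for every $r>0$ there is $K\ge1$ such that*

$$\mathbb P\Big(\min_{n\le k\le Kn}\delta(x_k)\ge r\Big)=O(\gamma_n^2),\tag{3}$$

*then both (i) and (ii) hold.*

**Theorem 3.** *Under Assumptions 2–5, for every $r>0$ there are $c,C>0$ such that, for $n\ge2$,*

$$\mathbb P\Big(\min_{n\le k\le 2n}\delta(x_k)\ge r\Big)\le C\exp\big(-c\,n^{1-\alpha}/\log^2n\big).$$

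Some comments follow.

- Theorem 2 contains Theorem 1 of TFBJ, read with $x_\star$ interior to their compact set. Their second-moment assumption gives $\liminf\delta(x_n)=0$. Their fourth-moment assumption gives (3) with $K=1$, by Markov's inequality. Their requirement of a second-order retraction is not needed.
- The remainder in (ii) requires control of cross terms. TFBJ bound the terms of the error decomposition separately. Applying Cauchy–Schwarz to their products would give only $O(n^{-1/2-\alpha}+n^{(\alpha-3)/2})$, so we estimate the products directly.
- The cut locus is a real obstruction. On $\mathbb R/2\pi\mathbb Z$, take $x_n=\pi$ up to a large time and $x_n=(-1)^nn^{-1/2}$ afterwards. The average along shortest geodesics is $\pi+u_n$, where $nu_n=(n-1)u_{n-1}+x_n-(-1)^n\pi$ after that time. Thus $x_n\to0$ while $\tilde x_n\to\pi$.

Despite this example, restarts can often be omitted for SGD.

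**Proposition 4.** *Under Assumptions 2–5, the conclusions of Theorem 1 hold without restarts in each of the following cases.*

*(a) $\mathcal M=\mathbb R^d$, $R_x(v)=x+v$, and $\tilde x_n=\frac1n\sum_{k=1}^nx_k$.*

*(b) $\mathcal M$ is compact, $R=\mathrm{Exp}$, $\alpha>2/3$, and $\tilde x_n$ lies a fraction $1/n$ along any measurably chosen shortest geodesic from $\tilde x_{n-1}$ to $x_n$.*

The moment condition is sharp for the stated range of $\alpha$.

**Proposition 5.** *For every $p<4$ there are $\alpha\in(1/2,1)$ and a problem on the circle with the following properties. Assumptions 1–5 hold, except that the noise has a finite $p$-th moment in place of a fourth. Every adapted sequence $\hat x_n$ satisfies $n\,\mathbb E[d^2(\hat x_n,x_\infty);\ x_\infty\text{ exists}]\to\infty$.*

## 3 Preliminaries

A *retraction* is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $DR_x(0)=I$. We write $B(x,r)$ for an open geodesic ball. For $x$ near $z$, $\Gamma_x^z$ denotes parallel transport along the shortest geodesic. It differs by $O(d(x,z))$ from the differential of any chart whose differential at $z$ is the identity.

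The point $x_0$ is $\mathcal F_0$-measurable and the vector field $\nabla f_n$ is $\mathcal F_n$-measurable. We write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, and $\|\cdot\|_p$ for the $L^p$ norm. Put

$$w=1+\delta,\qquad \delta_k=\delta(x_k),\qquad w_k=w(x_k),\qquad \eta_n=n^{-2\alpha}+n^{\alpha-2}.$$

Positive constants $c,C$ may change from line to line and do not depend on time indices. We use five standard facts.

**(F1)** Suppose $0\le a_k\le(1-c\gamma_k)a_{k-1}+C\gamma_k^3$ for $k>m$, with $m$ large. Then $a_k\le a_m\exp(-c\sum_{j=m+1}^k\gamma_j)+C'\gamma_k^2$. This follows by induction, since $\gamma_{k-1}^2-\gamma_k^2=o(\gamma_k^3)$.

**(F2)** (Dubins and Savage, 1965.) Let $N$ be a square-integrable real martingale starting at zero, with predictable variation $\langle N\rangle$. For $a,b>0$,
$$\mathbb P\big(N_k\ge-a-b\langle N\rangle_k\text{ for all }k\big)\ge\frac{ab}{1+ab}.$$

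**(F3)** (Rosenthal's inequality; Hall and Heyde, 1980, Chapter 2.) For martingale differences $m_k$ and $p\ge2$,
$$\mathbb E\sup_n\Big\|\sum_{k\le n}m_k\Big\|^p\le C_p\,\mathbb E\Big(\sum_k\mathbb E_{k-1}\|m_k\|^2\Big)^{p/2}+C_p\sum_k\mathbb E\|m_k\|^p.$$

**(F4)** (Stable central limit theorem; Hall and Heyde, 1980, Corollary 3.1.) Let martingale differences $\varepsilon_k$ have constant conditional covariance $\Sigma$ and bounded fourth moments. Then $n^{-1/2}\sum_{k\le n}\varepsilon_k\to\mathcal N(0,\Sigma)$ in law, conditionally on any event of positive probability.

**(F5)** (Semiconcavity; Cordero-Erausquin et al., 2001, Section 3.) On a compact manifold, uniformly in $x,y$ and $v$,
$$d^2(y,\mathrm{Exp}_xv)\le d^2(y,x)-2\langle u,v\rangle+C\|v\|^2,$$
where $u$ is any shortest vector with $\mathrm{Exp}_xu=y$.

## 4 Assumptions

Let $\mathcal X$ be a closed set containing $S$ and, almost surely, every $x_n$. The choice $\mathcal X=\mathcal M$ is always allowed and is the one of main interest. Smaller sets are permitted so that the setting of TFBJ is included.

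### 4.1 Assumptions on $\mathcal M$

The only geometric condition concerns the choice of $\mathcal D$.

**Assumption 1.** *The set $\mathcal D$ is closed and contains a neighborhood of $(x_\star,x_\star)$ for each $x_\star\in S$. The inverse $(y,x)\mapsto R_y^{-1}(x)$ is smooth near $\mathcal D$ and vanishes on the diagonal. The distance $d(R_y(tR_y^{-1}(x)),x)$ is bounded over $(y,x)\in\mathcal D$ and $t\in[0,1]$.*

*For each $x_\star\in S$, there is a $C^1$ function $W\ge0$ on a neighborhood of $\mathcal D_\star=\{y:(y,x_\star)\in\mathcal D\}$, vanishing exactly at $x_\star$, such that*
$$DW(y)[R_y^{-1}(x_\star)]<0\qquad\text{for }y\in\mathcal D_\star\setminus\{x_\star\}.$$

Such a set always exists. Since $R_y^{-1}(x)=\mathrm{Exp}_y^{-1}(x)+O(d^2(x,y))$ locally, any sufficiently thin closed neighborhood of the diagonal works, with $W=d^2(\cdot,x_\star)$. For $R=\mathrm{Exp}$, one can take $\mathcal D=\{d\le\bar r\}$ with any $\bar r$ below the injectivity radius. In the setting of TFBJ, take $\mathcal D=\mathcal X\times\mathcal X$ and $W=\|R_{x_\star}^{-1}(\cdot)\|^2$. Their convexity condition gives $DW(y)[R_y^{-1}(x_\star)]\le-W(y)$.

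### 4.2 Assumptions on $f$

**Assumption 2.** *The function $f$ is $C^2$. Each $x_\star\in S$ satisfies $\nabla f(x_\star)=0$ and $\nabla^2f(x_\star)\succ0$. For $x$ near $x_\star$,*
$$\|\Gamma_x^{x_\star}\nabla^2f(x)\Gamma_{x_\star}^x-\nabla^2f(x_\star)\|\le L\,d(x,x_\star).$$

The next condition controls behavior at infinity. It holds automatically when $\mathcal X$ is compact, and hence on every compact manifold.

**Assumption 3.** *Whenever $x$ and $R_x(v)$ belong to $\mathcal X$,*
$$d(x,R_x(v))\le L\|v\|,\qquad f(R_x(v))\le f(x)+\langle\nabla f(x),v\rangle+L\|v\|^2.$$
*On $\mathcal X$, outside some compact set, $\delta^2/L\le f\le L\delta^2$ and $\|\nabla f\|\ge\delta/L$.*

### 4.3 Assumptions on the noise

As usual, the conditions below are understood to hold also at $\mathcal F_{n-1}$-measurable points $x\in\mathcal X$. This is automatic for independent samples.

**Assumption 4.** *For $x\in\mathcal X$, we have $\mathbb E_{n-1}\nabla f_n(x)=\nabla f(x)$ and $\mathbb E_{n-1}\|\nabla f_n(x)\|^4\le L\,w(x)^4$. For $x_\star\in S$ and $x\in\mathcal X$ near $x_\star$,*
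$$\mathbb E_{n-1}[\nabla f_n(x_\star)^{\otimes2}]=\Sigma(x_\star)\succ0,\qquad \mathbb E_{n-1}\|\Gamma_x^{x_\star}\nabla f_n(x)-\nabla f_n(x_\star)\|^2\le L\,d^2(x,x_\star).$$

**Assumption 5.** *For each critical point $z\in\mathcal X\setminus S$, let $P_z$ be the orthogonal projection onto the span of the eigenvectors of $\nabla^2f(z)$ with negative eigenvalues. There is $\sigma_z>0$ such that*
$$\mathbb E_{n-1}\|P_z\Gamma_x^z\nabla f_n(x)\|^2\ge\sigma_z^2$$
*for all $n$ and all $x\in\mathcal X$ near $z$.*

The saddles need not be isolated or form a manifold, and their Hessians may be singular. Noise is needed in only one unstable direction. Some such condition is necessary, since otherwise (1) could start at a saddle and never move.

## 5 Proof Sketch

We outline the argument and fix notation. Complete proofs are in the appendices.

Choose $r_0$ so small that the balls $B(x_\star,3r_0)$, $x_\star\in S$, are disjoint, $R_{x_\star}^{-1}$ is a chart on each, and the local conditions above hold there. Fix $x_\star\in S$ and put $H=\nabla^2f(x_\star)$ and $\Sigma=\Sigma(x_\star)$. Let $\varphi:\mathcal M\to T_{x_\star}\mathcal M$ be smooth, supported in $B(x_\star,2r_0)$, and equal to $R_{x_\star}^{-1}$ on $B(x_\star,r_0)$. Define

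$$\Delta_k=\varphi(x_k),\qquad\tilde\Delta_k=\varphi(\tilde x_k),\qquad\chi_k=\mathbf 1\{x_k\in B(x_\star,r_0)\},$$
$$\varepsilon_k=\nabla f_k(x_\star),\qquad M_n=\sum_{k=1}^n\chi_{k-1}\varepsilon_k.$$

These quantities are defined on every trajectory, including those that converge to another minimizer.

### 5.1 From $\mathcal M$ to a neighborhood of $S$

Near a saddle, we run two conditionally independent continuations of (1). With probability bounded below, an indefinite quadratic form of their difference grows exponentially. Hence a single continuation leaves within $O(\gamma_n^{-1}\log n)$ steps with probability bounded below (Lemma 9). Each such attempt lowers $f$ by order $1/\log n$ in expectation, and this yields Theorem 3.

### 5.2 From $\mathcal M$ to $T_{x_\star}\mathcal M$

After a visit close to $x_\star$ at time $n$, the probability of ever leaving is $O(\sum_{k>n}\gamma_k^4)=O(\gamma_n^2)$ (Lemma 10). Together with (3), this proves the moment bounds that TFBJ assume (Lemma 11). We then obtain

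$$\Delta_k=(I-\gamma_kH)\Delta_{k-1}-\gamma_k\big(\chi_{k-1}\varepsilon_k+\xi_k+\rho(\Delta_{k-1})+e_k\big).\tag{4}$$

Here $\xi_k$ is a small martingale difference, $\rho$ is the nonlinear part of the gradient, and $e_k$ collects the errors due to geometry and excursions (Lemma 12).

### 5.3 Averaging in $T_{x_\star}\mathcal M$

Call a sequence of random vectors $X_n$ *negligible* if

$$\mathbb E\|X_n\|^2+\|\mathbb E[M_n\otimes X_n]\|=O(n^2\eta_n).$$

Sums and fixed linear images of negligible sequences are negligible. We show that $\sum_{k\le n}\Delta_{k-1}+H^{-1}M_n$ is negligible (Lemma 14). The correlation of $M_n$ with $\rho(\Delta_k)$ is handled by Gaussian replacement (Lemma 13).

### 5.4 From $T_{x_\star}\mathcal M$ back to $\mathcal M$

For a small fixed $r\le r_0$, let $T\ge1$ be the first time such that $x_k,\tilde x_k\in B(x_\infty,r)$ for all $k\ge T$. The average follows the iterates within a constant factor in time (Lemma 15), so (3) gives

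$$\mathbb P(T>n)=O(\gamma_n^2).\tag{5}$$

A local expansion of (2) then shows that $n\tilde\Delta_n-\sum_{k\le n}\Delta_{k-1}$ is negligible (Lemma 16).

## 6 Applications

### 6.1 Generic Objectives on Compact Manifolds

A Morse function is one whose critical points are all nondegenerate. On a compact manifold, these functions are open and dense in $C^3(\mathcal M)$.

**Corollary 6.** *Let $f$ be a $C^3$ Morse function on a compact manifold, let $S$ be its set of local minimizers, and choose $\mathcal D$ as in Section 4.1. Suppose the fields $\nabla f_n$ are i.i.d. and unbiased, their $C^1$ norms have a finite fourth moment, and their covariance is nonsingular at each critical point. Then (i) and (ii) hold from every initial point.*

*Proof.* Take $\mathcal X=\mathcal M$. Assumptions 2–4 are immediate. Each critical point outside $S$ has a negative Hessian eigenvalue, so Assumption 5 follows by continuity of the covariance. ∎

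### 6.2 Streaming Principal Component Analysis

Let $h_n\sim\mathcal N(0,A)$ be i.i.d., where $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and $\lambda_q>\lambda_{q+1}$. Represent points of the Grassmann manifold by orthonormal $d\times q$ matrices, and take

$$f(X)=-\tfrac12\operatorname{tr}(X^\top AX),\quad\nabla f_n(X)=-(I-XX^\top)h_nh_n^\top X,\quad R_X(V)=\operatorname{span}(X+V).$$

Let $\mathcal D$ consist of the pairs whose principal angles are all at most some fixed $\theta_0\in(0,\pi/2)$. Let $X_\star$ be the leading eigenspace.

**Corollary 7.** *From every initial subspace, including a saddle, the iterates (1)–(2) satisfy*

$$\mathbb E\,d^2(\tilde X_n,X_\star)=\frac1n\sum_{j\le q<i}\frac{\lambda_i\lambda_j}{(\lambda_j-\lambda_i)^2}+O(\eta_n).$$

*Proof.* For $W=d^2(\cdot,X_\star)$, the derivative in Assumption 1 equals $-2\sum_i\theta_i\tan\theta_i$, where the $\theta_i$ are the principal angles. The critical points of $f$ are the invariant subspaces $X$ of $A$.

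Let $u\in X$ and $v\perp X$ be unit eigenvectors with eigenvalues $\lambda_u$ and $\lambda_v$. Then $vu^\top X$ is a Hessian eigenvector with eigenvalue $\lambda_u-\lambda_v$. The corresponding coordinate of $\nabla f_n(X)$ is $-(v^\top h_n)(u^\top h_n)$. Over orthonormal eigenbases of $X$ and $X^\perp$, these coordinates are uncorrelated with variances $\lambda_u\lambda_v$.

If $X\ne X_\star$, some pair has $\lambda_u<\lambda_v$, which gives Assumption 5 by continuity. At $X_\star$, the same computation gives $H\succ0$, $\Sigma\succ0$ and the stated trace. The remaining conditions follow from smoothness and compactness. ∎

## 7 Conclusions

Averaged Riemannian SGD attains the Cramér–Rao constant in mean square without confinement, convexity or an assumed rate of convergence. The constants in our remainder depend on the problem and are not explicit, and it would be useful to quantify them. We also leave open whether restarts can be omitted on compact manifolds when $\alpha\le2/3$.

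## Appendix A. Proofs for Section 2

This appendix assembles the results from the lemmas of Appendix B, whose proofs do not depend on it. Theorem 1 follows from Theorems 2 and 3.

### A.1 Proof of Theorem 2

Condition (3) implies $\liminf\delta_n=0$ almost surely. Under either hypothesis, Lemmas 11 and 15 therefore give the almost sure convergence.

**Mean squared error.** Assume (3) and put $Z_n=-H^{-1}M_n/n$. By Lemmas 14 and 16, $n(\tilde\Delta_n-Z_n)$ is negligible. Hence

$$\mathbb E\|\tilde\Delta_n-Z_n\|^2=O(\eta_n),\qquad\mathbb E\|\tilde\Delta_n\|^2=\mathbb E\|Z_n\|^2+O(\eta_n).\tag{6}$$

Orthogonality of martingale increments, (5) and $\sum\gamma_k^2<\infty$ give

$$\mathbb E\|Z_n\|^2=\frac{\operatorname{tr}\Theta(x_\star)}{n^2}\sum_{k=1}^n\mathbb E\chi_{k-1}=\frac{\mathbb P(x_\infty=x_\star)\operatorname{tr}\Theta(x_\star)}n+O(n^{-2}).$$

It remains to pass to distances. On $\{T\le n\}$, only the chart centered at $x_\infty$ has $\tilde\Delta_n\ne0$, and in that chart

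$$d^2(\tilde x_n,x_\infty)=\|\tilde\Delta_n\|^2+O(\|\tilde\Delta_n\|^3).$$

The vector $\tilde\Delta_n$ is bounded, and one of $\|Z_n\|$ and $\|\tilde\Delta_n-Z_n\|$ is at least $\|\tilde\Delta_n\|/2$. Thus, by (F3) and (6),

$$\mathbb E\|\tilde\Delta_n\|^3\le C\,\mathbb E\|Z_n\|^3+C\,\mathbb E\|\tilde\Delta_n-Z_n\|^2=O(n^{-3/2}+\eta_n)=O(\eta_n).$$

On $\{T>n\}$, we use $d(\tilde x_n,x_n)\le C$, which gives $d^2(\tilde x_n,x_\infty)\le Cw_n^2$. By (5) and Lemma 11, this event contributes $O(\gamma_n^2)$. Summing over $x_\star\in S$ proves (ii). The version with $R^{-1}_{x_\infty}$ follows directly from (5) and (6).

**Limit law.** Assume only $\liminf\delta_n=0$. For large fixed $m$, let $\Omega_m=\{T\le m,\ x_\infty=x_\star\}$. On this event the exit time $\tau_m$ of Lemma 10 is infinite, and that lemma gives $\|\Delta_k\mathbf 1\{\tau_m>k\}\|_4=O(\sqrt{\gamma_k})$.

The $L^2$ estimates in Lemmas 14 and 16 therefore hold with all norms restricted to $\Omega_m$. For the martingale term, multiply $\xi_k$ by the predictable indicator $\mathbf 1\{\tau_m>k-1\}$ for $k>m$. The other terms are bounded by the triangle inequality, with $T\le m$ in place of (5). Thus $\mathbb E[\|\tilde\Delta_n-Z_n\|^2;\Omega_m]=o(1/n)$.

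Letting $m\to\infty$ shows that $\sqrt n(\tilde\Delta_n-Z_n)\to0$ in probability on $\{x_\infty=x_\star\}$. On this event $M_n-\sum_{k\le n}\varepsilon_k$ is eventually constant, and (F4) gives (i). ∎

### A.2 Proof of Theorem 3

The critical points in $\mathcal X\cap\{\delta\ge r\}$ form a compact set. Cover it by finitely many balls $B(z,r_z/2)$, with $r_z$ from Lemma 9, and call their union $\mathcal U$. By compactness and Assumption 3, $\|\nabla f\|\ge c$ on $(\mathcal X\cap\{\delta\ge r\})\setminus\mathcal U$.

Let $n$ be large. Take $\ell=\lceil A\gamma_n^{-1}\log n\rceil$, with $A$ large enough that $\ell$ exceeds the window of Lemma 9 for each chosen $z$ and each starting time in $[n,2n]$. Let $p$ be the smallest of the corresponding exit probabilities. We use the function $V$ of Lemma 8.

**One block.** Suppose $x_m\in B(z,r_z/2)$ with $m\in[n,2n]$. Apply Lemma 8 to a smooth function equal to one on this ball and zero outside $B(z,r_z)$. If the path leaves $B(z,r_z)$ within $\ell$ steps, then

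$$1\le C\sum_{k=m+1}^{m+\ell}\gamma_k\|\nabla f(x_{k-1})\|+\max_{j\le\ell}|N_j|+C\ell\gamma_n^2.$$

Here $N$ is a martingale with $\mathbb E_m\max_jN_j^2\le C\ell\gamma_n^2=o(1)$. With conditional probability at least $p/2$, the sum is therefore at least $c$. Cauchy–Schwarz gives

$$\mathbb E_m\sum_{k=m+1}^{m+\ell}\gamma_k\|\nabla f(x_{k-1})\|^2\ge c/\log n.$$

By the first inequality in (9), the expected decrease of $V$ over these $\ell$ steps is at least $c\ell\gamma_n/\log^2n$. If instead $\delta_m\ge r$ and $x_m\notin\mathcal U$, a single step lowers $V$ by at least $c\gamma_n$ in expectation.

**Many blocks.** Put $\Lambda=\lceil A'\gamma_n^{-1}\log^2n\rceil$ and let $n\le m\le2n-2\Lambda$. Set $m_0=m$. Let $m_{i+1}=m_i+\ell$ if $x_{m_i}\in\mathcal U$, and $m_{i+1}=m_i+1$ otherwise. Stop when $\delta_{m_i}<r$ or $m_i\ge m+\Lambda$. Until then,

$$V(x_{m_i})+c(m_i-m)\gamma_n/\log^2n$$

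is a nonnegative supermartingale. Let $E_m$ be the event that $\delta_k\ge r$ throughout $[m,m+\Lambda]$. Optional stopping gives $\mathbb P(E_m\mid\mathcal F_m)\le CV(x_m)/A'$, with $C$ independent of $A'$.

The second inequality in (9) gives

$$\mathbb E_{m+\Lambda}V(x_{m+2\Lambda})\le e^{-c\Lambda\gamma_n}V(x_{m+\Lambda})+C,\qquad\mathbb E_mV(x_{m+\Lambda})\le CV(x_m).$$

Choosing $A'$ large, we obtain

$$\mathbb E_m[V(x_{m+2\Lambda})\mathbf 1_{E_m}]\le(o(1)+C/A')V(x_m)\le\tfrac12V(x_m).$$

Iterate this $\lfloor n/(2\Lambda)\rfloor$ times. Since $V\ge1$ and $\sup_n\mathbb EV(x_n)<\infty$, the probability in the theorem is at most $C2^{-\lfloor n/(2\Lambda)\rfloor}$. ∎

### A.3 Proof of Proposition 4

Lemmas 8–14 concern only the iterates, and (3) holds by Theorem 3. We use the times $T_r$ of Lemma 11.

**(a)** Put $o_k=(x_k-x_\star)\mathbf 1\{x_\infty=x_\star\}-\Delta_k$. Then $\|o_k\|\le Cw_k\mathbf 1\{T_{r_0}>k\}$. Lemma 11 gives $\|o_k\|_2=O(\gamma_k)$ and $\|o_k\|_{4/3}=O(\gamma_k^{3/2})$. By criterion (15) below,

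$$n(\tilde x_n-x_\star)\mathbf 1\{x_\infty=x_\star\}-\sum_{k\le n}\Delta_{k-1}=\sum_{k\le n}o_k+\Delta_n-\Delta_0$$

is negligible. Hence (6) holds with $(\tilde x_n-x_\star)\mathbf 1\{x_\infty=x_\star\}$ in place of $\tilde\Delta_n$. The expansion and the limit law follow as before. Almost sure convergence follows from Cesàro's lemma.

**(b)** Appendix A.1 uses three properties of the average: it stays at bounded distance from $x_n$, it follows the first line of (2) after time $T$, and (5) holds. Only the last needs proof. We prove it for every radius in the definition of $T$, which also gives almost sure convergence.

Let $s_k=(\|\Delta_k\|^2+\gamma_k)^{1/2}$ and let $r'$ be small. The function $u\mapsto(\|u\|^2+\gamma)^{1/2}$ has Hessian norm at most $\gamma^{-1/2}$. On $\{x_{k-1}\in B(x_\star,r')\}$, Lemma 8 and (12) therefore give

$$\mathbb E_{k-1}s_k\le s_{k-1}-c\gamma_k\frac{\|\Delta_{k-1}\|^2}{s_{k-1}}+C\gamma_k^{3/2}\le(1-c\gamma_k)s_{k-1}+C\gamma_k^{3/2}.$$

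On the same event, (F5) gives

$$\mathbb E_{k-1}d^2(\tilde x_{k-1},x_k)\le d^2(\tilde x_{k-1},x_{k-1})+C\gamma_ks_{k-1}+C\gamma_k^2.$$

Put $Y_k=d^2(\tilde x_k,x_k)+C's_k$ and $Y_k'=d^2(\tilde x_{k-1},x_k)+C's_k$. For a large $C'$ independent of $r'$, we get $\mathbb E_{k-1}Y_k'\le Y_{k-1}+C\gamma_k^{3/2}$ on that event.

Let $m_k=Y_k'-\mathbb E_{k-1}Y_k'$. Since $d(\tilde x_k,x_k)=(1-1/k)\,d(\tilde x_{k-1},x_k)$, we have $Y_k'\ge(1+1/k)Y_k-C's_k/k$. Consequently

$$(k+1)Y_k\le kY_{k-1}+C's_k+k\big(m_k+C\gamma_k^{3/2}\big).$$

On $\{T_{r'}\le n,\ x_\infty=x_\star\}$, summing and applying Abel's formula gives, for all $N\ge n$,

$$Y_N\le C\frac nN+C(r'+\sqrt{\gamma_n})+2\sup_{j>n}\Big|\sum_{k=n+1}^jm_k\Big|+C\sum_{k>n}\gamma_k^{3/2}.\tag{7}$$

The last sum tends to zero because $\alpha>2/3$.

Given $\mathcal F_{k-1}$, the variable $Y_k'$ is a uniformly bounded and uniformly Lipschitz function of $x_k$. Hence $|m_k|\le C$ and $\mathbb E_{k-1}m_k^4\le C\gamma_k^4$. By (F3), for $p\ge4$ the $p$-th moment of the supremum in (7) is $O(n^{(1-2\alpha)p/2}+n^{1-4\alpha})$. For large $p$ this is $O(\gamma_n^2)$.

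Now choose $r'$ small and $K$ large. Outside an event of probability $O(\gamma_n^2)$, (7) gives $Y_N<r^2/4$ for all $N\ge Kn$, and hence $T\le Kn$. This proves (5). ∎

### A.4 Proof of Proposition 5

Choose $\max(p,2)<p'<4$ and $1/2<\alpha<2/p'$. On $\mathbb R/2\pi\mathbb Z$, take $R=\mathrm{Exp}$, $f(x)=1-\cos2x$ and $S=\{0,\pi\}$. Let the noise be additive and i.i.d., with density proportional to $(1+|t|)^{-1-p'}$.

The variance is finite, so

$$\mathbb E_{k-1}f(x_k)\le f(x_{k-1})-\gamma_kf'(x_{k-1})^2+C\gamma_k^2.$$

Thus $f(x_k)+C\sum_{j>k}\gamma_j^2$ is a nonnegative supermartingale, $f(x_k)$ converges, and $\sum\gamma_kf'(x_{k-1})^2<\infty$. Also, the probability of any step longer than $\pi/4$ after time $m$ is $O(\sum_{k>m}\gamma_k^2)$.

By the maximal inequality, there is $r'>0$ with the following property. If $m$ is large and $x_m\in B(x_\star,r')$, the path stays in $B(x_\star,\pi/4)$ with conditional probability at least $1/2$. On that event it converges to $x_\star$.

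Whatever the value of $x_{k-1}$, the probability that $x_k\in B(x_\star,r')$ is at least $c\gamma_k^{p'}$. Considering the first such visit in $(n,2n]$ gives

$$\mathbb P(x_\infty=x_\star\mid\mathcal F_n)\ge cn^{1-p'\alpha}$$

for both minimizers. Any $\hat x_n$ is at distance at least $\pi/2$ from one of them. The quantity in the proposition is therefore at least $cn^{2-p'\alpha}\to\infty$. ∎

## Appendix B. Proofs for Section 5

Assumptions 2–4 are in force throughout.

### B.1 Proofs in Section 5.1

Let $t_k=\gamma_k\|\nabla f_k(x_{k-1})\|/w_{k-1}$, so that $\mathbb E_{k-1}t_k^4\le C\gamma_k^4$.

**Lemma 8.** *For any compactly supported $C^2$ map $\psi$ from $\mathcal M$ to a Euclidean space,*

$$\begin{aligned}\|\psi(x_k)-\psi(x_{k-1})\|&\le Ct_k,\\ \|\psi(x_k)-\psi(x_{k-1})+\gamma_kD\psi(x_{k-1})\nabla f_k(x_{k-1})\|&\le Ct_k^2.\end{aligned}\tag{8}$$

*The function $V=1+f-\inf_{\mathcal X}f$ is comparable to $w^2$ on $\mathcal X$, and $\sup_k\mathbb EV(x_k)<\infty$. For large $k$,*

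$$\mathbb E_{k-1}V(x_k)\le V(x_{k-1})-\tfrac{\gamma_k}2\|\nabla f(x_{k-1})\|^2+C\gamma_k^2\le(1-c\gamma_k)V(x_{k-1})+C\gamma_k.\tag{9}$$

*Proof.* Suppose $x_{k-1}$ is within distance one of the support of $\psi$. Then (8) follows from Taylor's theorem when the step has norm at most one, and from boundedness otherwise. If $x_{k-1}$ is farther away, its distance to the support is at least $cw_{k-1}$. Both left sides are then bounded, and they vanish unless $t_k\ge c$.

Assumption 3 gives $V\asymp w^2$ and $w^2\le C(1+\|\nabla f\|^2)$. It also gives

$$\mathbb E_{k-1}V(x_k)\le V(x_{k-1})-\gamma_k\|\nabla f(x_{k-1})\|^2+C\gamma_k^2w_{k-1}^2.$$

The remaining claims follow from these three bounds. ∎

**Lemma 9.** *Let Assumption 5 hold and let $z\in\mathcal X\setminus S$ be critical. There are $r_z,p,A>0$ such that, for all large $m$,*

$$\mathbb P\big(x_k\in B(z,r_z)\text{ for }m\le k\le m+\lceil A\gamma_m^{-1}\log m\rceil\ \big|\ \mathcal F_m\big)\le1-p.$$

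*Proof.* Write $J=\nabla^2f(z)$, $P=P_z$ and $\sigma=\sigma_z$. Choose $\lambda>0$ with $J\preceq-\lambda I$ on the range of $P$. Let $u_k=\psi(x_k)$, where $\psi$ is smooth, compactly supported, and equal to $\mathrm{Exp}_z^{-1}$ near $z$. In this chart the gradient is a $C^1$ field $G$ with $G(0)=0$ and $DG(0)=J$.

While $x_{k-1}\in B(z,r)$, define $\zeta_k$ by

$$u_k=u_{k-1}-\gamma_kG(u_{k-1})+\gamma_k\zeta_k.$$

For small $r$ and large $k$, (8) and Assumption 5 give

$$\|\mathbb E_{k-1}\zeta_k\|\le C\gamma_k,\qquad\mathbb E_{k-1}\|\zeta_k\|^4\le C,\qquad\mathbb E_{k-1}\|P\zeta_k\|^2\ge\sigma^2/2,\tag{10}$$

with $C$ independent of $r$.

Draw two independent paths from a regular conditional law of $(x_k)_{k\ge m}$ given $\mathcal F_m$, and mark the second by primes. By the tower property and independence, each satisfies (10) in the filtration generated by the pair. Their increments are conditionally independent. Stop both when either leaves $B(z,r)$, and put $D_k=u_k-u_k'$, so that $D_m=0$.

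For $\kappa\in(0,1]$, let

$$Q(D)=\|PD\|^2-\kappa\|(I-P)D\|^2,$$

and write $Q(\cdot,\cdot)$ for the associated bilinear form. By (10), $\mathbb E_{k-1}Q(\zeta_k-\zeta_k')\ge\sigma^2-C\kappa-C\gamma_k^2$. Fix $\kappa$ so that this is at least $\sigma^2/2$ for large $k$. Since $J\succeq0$ on the kernel of $P$,

$$-2Q(D,JD)\ge2\lambda\|PD\|^2\ge\lambda Q(D)+\lambda\kappa\|D\|^2.$$

Moreover, $G(u)-G(u')=J(u-u')+o(1)\|u-u'\|$ as $r\to0$. Expanding $Q(D_k)$ gives

$$\mathbb E_{k-1}Q(D_k)\ge(1+\lambda\gamma_k)Q(D_{k-1})+\gamma_k(\lambda\kappa-o(1))\|D_{k-1}\|^2+\gamma_k^2(\sigma^2/2-Cr).$$

Here $o(1)\to0$ as $r\to0$ and $m\to\infty$, and the term $Cr$ accounts for the conditional means of $\zeta_k$ and $\zeta_k'$. Fix $r=r_z$ small. There are then constants $c_1,C_1>0$ such that, before stopping,

$$\begin{aligned}\mathbb E_{k-1}Q(D_k)&\ge(1+\lambda\gamma_k)Q(D_{k-1})+2c_1\gamma_k(\|D_{k-1}\|^2+\gamma_k),\\ \operatorname{Var}_{k-1}Q(D_k)&\le C_1\gamma_k^2(\|D_{k-1}\|^2+\gamma_k).\end{aligned}\tag{11}$$

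The variance bound uses the fourth moment in (10).

Apply (F2) to the martingale part of the stopped process $Q(D_k)$, with

$$a=\frac{c_1\gamma_m}{4\lambda},\qquad b=\frac{c_1}{C_1\gamma_m}.$$

The product $ab$ does not depend on $m$. Within the window we have $\gamma_m/2\le\gamma_j\le\gamma_m$. By (11), with probability at least $ab/(1+ab)$, every $k$ in the window up to the stopping time satisfies

$$Q(D_k)+2a\ge a+\lambda\sum_{j=m+1}^k\gamma_j\big(Q(D_{j-1})+2a\big).$$

By induction, $Q(D_k)+2a\ge a\prod_{j=m+1}^k(1+\lambda\gamma_j)$. For $A=4/\lambda$, this lower bound at the end of the window is at least $am$, which tends to infinity. But $Q(D_k)\le4r^2$ while both paths are in the ball. Hence both paths stay with probability at most $1/(1+ab)$. By independence, one path stays with probability at most $(1+ab)^{-1/2}<1$. ∎

### B.2 Proofs in Section 5.2

Let $F$ be the gradient field of $f$ in the chart $R_{x_\star}^{-1}$. Its derivative differs from the coordinate matrix of the Hessian by Christoffel terms of size $O(\|F\|)$. Assumption 2 thus gives, for small $u$,

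$$F(0)=0,\qquad\|DF(u)-H\|\le C\|u\|,\qquad\langle u,F(u)\rangle\ge c\|u\|^2.\tag{12}$$

The next lemma is a lock-in estimate in the sense of Borkar (2002), under four moments.

**Lemma 10.** *Let $r\le r_0/2$ be small and put $\tau_m=\inf\{k\ge m:x_k\notin B(x_\star,r)\}$. There is $r'\in(0,r)$ such that, for large $m$,*

$$\mathbb P(\tau_m<\infty\mid\mathcal F_m)\le C\gamma_m^2\quad\text{on }\{x_m\in B(x_\star,r')\}.$$

*Also, for $k\ge m$,*

$$\mathbb E_m[\|\Delta_k\|^4\mathbf 1\{\tau_m>k\}]\le C\exp\Big(-c\sum_{j=m+1}^k\gamma_j\Big)+C\gamma_k^2.$$

*Proof.* For $a\ge0$, the function $\psi_a(u)=(\|u\|-a)_+^4$ has Hessian norm at most $12(\|u\|-a)_+^2$. Put $s=(\|\Delta_{k-1}\|-a)_+$. On $\{x_{k-1}\in B(x_\star,r)\}$, Taylor's theorem, (8) and (12) give

$$\mathbb E_{k-1}\psi_a(\Delta_k)\le s^4-c\gamma_ks^3(s+a)+C\gamma_k^2s^2+C\gamma_k^4.$$

For $a=0$, the right side is at most $(1-c\gamma_k)s^4+C\gamma_k^3$. The second claim follows from (F1).

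For fixed $a>0$, we have $\sup_{s\ge0}(C\gamma_k^2s^2-ca\gamma_ks^3)=O(\gamma_k^4)$, so the right side is at most $s^4+C\gamma_k^4$. Choose $a$ such that $\|\varphi\|\ge2a$ on $B(x_\star,r_0)\setminus B(x_\star,r)$. Then choose $r'$ such that $\|\varphi\|\le a$ on $B(x_\star,r')$.

At an exit, either $\psi_a(\Delta_{\tau_m})\ge a^4$ or the last step has length at least $r_0/2$. Optional stopping handles the first case and Markov's inequality the second. The total probability is at most $C\sum_{k>m}\gamma_k^4\le Cm^{1-4\alpha}\le C\gamma_m^2$. ∎

**Lemma 11.** *If $\liminf\delta_n=0$ almost surely, then $x_n$ converges almost surely to some $x_\infty\in S$. Let $T_r$ be the first time from which $x_k$ stays in $B(x_\infty,r)$. Under (3), for every $r>0$,*

$$\mathbb P(T_r>n)+\mathbb E(\delta_n\wedge1)^4+\mathbb E[w_n^2\mathbf 1\{\delta_n\ge1\}]=O(\gamma_n^2).$$

*Proof.* Apply Lemma 10 at the first visit to $\{\delta<r'\}$ after time $m$. With probability at least $1-C\gamma_m^2$, the path then stays in a single ball $B(x_\star,r)$. Letting $m\to\infty$ and then $r\to0$ proves convergence.

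Under (3), that visit occurs by time $Km$ except with probability $O(\gamma_m^2)$. This gives the bound on $T_r$. Taking $m=\lfloor n/(2K)\rfloor$ and using the second claim of Lemma 10 gives the fourth-moment bound.

For the last term, take a smooth $\theta:\mathcal M\to[0,1]$ equal to one on $\{\delta\le1/2\}$ and zero on $\{\delta\ge1\}$. Put $\hat V=V-\theta V$. If $\delta_{k-1}\ge1/4$, then (9), and (8) applied to $\theta V$, give

$$\mathbb E_{k-1}\hat V(x_k)\le(1-c\gamma_k)\hat V(x_{k-1})+C\gamma_k.$$

If $\delta_{k-1}<1/4$, then $\hat V(x_k)\le C\,d^4(x_k,x_{k-1})$, whose conditional mean is $O(\gamma_k^4)$. Since $\mathbb P(\delta_{k-1}\ge1/4)=O(\gamma_k^2)$, the sequence $\mathbb E\hat V(x_k)$ satisfies the hypothesis of (F1). Finally, $w^2\le C\hat V$ on $\mathcal X\cap\{\delta\ge1\}$. ∎

In particular, (3) implies

$$\|\Delta_k\|_4=O(\sqrt{\gamma_k}),\qquad\|\chi_k-\mathbf 1\{x_\infty=x_\star\}\|_2=O(\gamma_k).\tag{13}$$

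Let $\rho$ be a compactly supported $C^1$ map equal to $F(u)-Hu$ on $\varphi(B(x_\star,r_0))$. By (12), $\|D\rho(u)\|\le C\|u\|$ and $\|\rho(u)\|\le C\|u\|^2$ for all $u$.

**Lemma 12.** *The recursion (4) holds with $\mathbb E_{k-1}\xi_k=0$ and*

$$\mathbb E_{k-1}\|\xi_k\|^2\le C(\delta_{k-1}\wedge1)^2,\qquad\mathbb E_{k-1}\|e_k\|^2\le C(\delta_{k-1}\wedge1)^4+C\gamma_k^2.$$

*Under (3), $\|\xi_k\|_2=O(\sqrt{\gamma_k})$, $\|e_k\|_2=O(\gamma_k)$ and $\|e_k\|_{4/3}=O(\gamma_k^{3/2})$.*

*Proof.* Write $x=x_{k-1}$ and $q_k=\Delta_k-\Delta_{k-1}+\gamma_kD\varphi(x)\nabla f_k(x)$. Then (4) holds with

$$\xi_k=D\varphi(x)(\nabla f_k(x)-\nabla f(x))-\chi_{k-1}\varepsilon_k,$$
$$e_k=\big[D\varphi(x)\nabla f(x)-H\Delta_{k-1}-\rho(\Delta_{k-1})\big]-q_k/\gamma_k.$$

If $\chi_{k-1}=1$, the bracket vanishes and Assumption 4 gives the bound on $\xi_k$. If $\chi_{k-1}=0$, both vanish unless $x$ is in the support of $\varphi$. In that case $\delta(x)\ge r_0$, and the bracket and the conditional variance of $\xi_k$ are bounded.

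We claim that

$$\|q_k\|\le C(\delta(x)\wedge1)\,t_k^2+C\min(t_k^2,t_k^3).\tag{14}$$

This follows from (8) unless both $\delta(x)$ and $t_k$ are small. In that case $q_k=0$ if $x$ is near another point of $S$. Near $x_\star$, observe that $\varphi(R_{x_\star}(v))=v$ for small $v$. The second derivative of $v\mapsto\varphi(R_x(v))$ therefore vanishes at $x=x_\star$, and is $O(\delta(x))$ nearby. This proves (14), and explains why a first-order retraction suffices.

The stated bounds follow from (14), $\mathbb E_{k-1}t_k^4\le C\gamma_k^4$ and Lemma 11. For the $L^{4/3}$ bound, use $\|t_k^3\|_{4/3}=O(\gamma_k^3)$ and $\mathbb P(\delta_{k-1}\ge r_0)^{3/4}=O(\gamma_k^{3/2})$. ∎

### B.3 Proofs in Section 5.3

Assume (3). We have $n^2\eta_n\asymp n^2\gamma_n^2+\gamma_n^{-1}\ge2n\sqrt{\gamma_n}$. Also $\|M_n\|_4=O(\sqrt n)$ by (F3), and

$$\sqrt n\sum_{k\le n}\gamma_k^{3/2}\le C(n\gamma_n)^{3/2}+C\sqrt n\log n=O(n^2\eta_n).$$

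By Hölder's inequality, $X_n$ is therefore negligible whenever

$$\|X_n\|_2=O(n\gamma_n)\quad\text{and}\quad\|X_n\|_{4/3}=O\Big(\sum_{k\le n}\gamma_k^{3/2}+\sqrt{n\gamma_n}\Big).\tag{15}$$

The next proof uses Lindeberg replacement with smoothing by the remaining Gaussian increments, as in Bolthausen (1982).

**Lemma 13.** *We have $\|\mathbb E[M_k\otimes\Delta_k]\|=O(1)$ and $\|\mathbb E[M_k\otimes\rho(\Delta_k)]\|=O(\sqrt{\gamma_k}+k\gamma_k^2)$.*

*Proof.* Let $k$ be large, $m=\lfloor k/2\rfloor$ and $\gamma=\gamma_k$. For $m\le j\le k$, put

$$\Phi_j=\prod_{i=j+1}^k(I-\gamma_iH),\qquad U_j=-\sum_{i=m+1}^j\gamma_i\Phi_i\varepsilon_i.$$

Then $\gamma_j\asymp\gamma$, $\|\Phi_j\|\le e^{-c\gamma(k-j)}$, and $\|U_j\|_4\le C\sqrt\gamma$ by (F3). Unrolling (4) gives

$$\Delta_k-\chi_mU_k=\Phi_m\Delta_m-\sum_{j=m+1}^k\gamma_j\Phi_j\big[(\chi_{j-1}-\chi_m)\varepsilon_j+\xi_j+\rho(\Delta_{j-1})+e_j\big].$$

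By (13) and Lemma 12, the first two terms in the bracket are martingale differences with second moment $O(\gamma)$. The last two have $L^2$ norm $O(\gamma)$. Hence

$$\|\Delta_k-\chi_mU_k\|_2\le C\gamma.\tag{16}$$

Orthogonality of increments gives $\|\mathbb E[\chi_mM_k\otimes U_k]\|\le C\sum_j\gamma\|\Phi_j\|\le C$. Since $\sqrt k\,\gamma\le C$, the first claim follows from (16).

For the second claim, define

$$\Xi_j=\gamma^2I+\sum_{i=j+1}^k\gamma_i^2\Phi_i\Sigma\Phi_i,\qquad h_j(u)=\mathbb E\,\rho(u+G_j),\quad G_j\sim\mathcal N(0,\Xi_j).$$

Let $\nu_j=\min(k-j+1,1/\gamma)$. Since $\Sigma\succ0$, and $\Phi_i\succeq cI$ for $k-i\le1/\gamma$, we have $c\gamma^2\nu_jI\preceq\Xi_j\preceq C\gamma I$. Placing one derivative on $\rho$ and any others on the Gaussian density gives

$$\|Dh_j(u)\|\le C(\|u\|+\sqrt\gamma),\qquad\|D^3h_j(u)\|\le\frac{C(\|u\|+\sqrt\gamma)}{\gamma^2\nu_j}.\tag{17}$$

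Also $\|h_k(u)-\rho(u)\|\le C\gamma(\|u\|+\gamma)$. Together with (13), (16) and the bound on $D\rho$, this gives

$$\|\rho(\Delta_k)-\chi_mh_k(U_k)\|_{4/3}\le C\gamma^{3/2}.$$

Replacing $\rho(\Delta_k)$ by $\chi_mh_k(U_k)$ thus costs $O(\sqrt k\,\gamma^{3/2})=O(k\gamma^2)$. Now telescope:

$$\begin{aligned}\mathbb E[\chi_mM_k\otimes h_k(U_k)]={}&\mathbb E[\chi_mM_m]\otimes h_m(0)\\&+\sum_{j=m+1}^k\mathbb E\big[\chi_m\chi_{j-1}\varepsilon_j\otimes(h_j(U_j)-h_j(U_{j-1}))\big]\\&+\sum_{j=m+1}^k\mathbb E\big[\chi_mM_{j-1}\otimes(\mathbb E_{j-1}h_j(U_j)-h_{j-1}(U_{j-1}))\big].\end{aligned}$$

We bound the three lines in turn.

- By (13), $\mathbb E[\chi_mM_m]=\sum_{j\le m}\mathbb E[(\chi_m-\chi_{j-1})\chi_{j-1}\varepsilon_j]=O(k\gamma)$. Since $h_m(0)=O(\gamma)$, the first line is $O(k\gamma^2)$.
- By the first bound in (17), the second line has norm at most $C\sum_j\gamma^{3/2}\|\Phi_j\|\le C\sqrt\gamma$.
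- We have $h_{j-1}(u)=\mathbb Eh_j(u-\gamma_j\Phi_jG)$ with $G\sim\mathcal N(0,\Sigma)$. The first two conditional moments of $\varepsilon_j$ match those of $G$. A third-order Taylor expansion and (17) give
$$\|\mathbb E_{j-1}h_j(U_j)-h_{j-1}(U_{j-1})\|_2\le C\gamma^{3/2}\|\Phi_j\|/\nu_j.$$
Since $\sum_j\|\Phi_j\|/\nu_j=O(\log k)$, the third line is $O(\sqrt k\,\gamma^{3/2}\log k)=O(k\gamma^2)$. ∎

**Lemma 14.** *The sequence $\sum_{k=1}^n\Delta_{k-1}+H^{-1}M_n$ is negligible.*

*Proof.* As in Polyak and Juditsky (1992) and Bach and Moulines (2011), solve (4) for $H\Delta_{k-1}$ and sum by parts:

$$H\sum_{k=1}^n\Delta_{k-1}+M_n=B_n-\sum_{k=1}^n\big(\xi_k+\rho(\Delta_{k-1})+e_k\big),$$

where

$$B_n=\frac{\Delta_0}{\gamma_1}-\frac{\Delta_n}{\gamma_n}+\sum_{k=1}^{n-1}\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)\Delta_k.$$

For $\mathcal F_k$-measurable $X$ and $k\le n$, we have $\mathbb E[M_n\otimes X]=\mathbb E[M_k\otimes X]$. Each term is now negligible:

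- By (13), $\|B_n\|_2=O(\gamma_n^{-1/2})$. By Lemma 13, $\mathbb E[M_n\otimes B_n]=O(\gamma_n^{-1})$.
- By orthogonality, $\mathbb E\|\sum\xi_k\|^2=O(n\gamma_n)$ and $\mathbb E[M_n\otimes\sum\xi_k]=O(n\sqrt{\gamma_n})$.
- By (13), $\|\sum\rho(\Delta_{k-1})\|_2=O(n\gamma_n)$. By Lemma 13, its cross moment with $M_n$ is $O(n\sqrt{\gamma_n}+n^2\gamma_n^2)$.
- By Lemma 12, $\sum e_k$ satisfies (15). ∎

### B.4 Proofs in Section 5.4

**Lemma 15.** *Let Assumption 1 hold. For every $r>0$ there are $r'\in(0,r)$ and $K,k_0\ge1$ with the following property. If $m\ge k_0$ and $x_k\in B(x_\star,r')$ for all $k\ge m$, then $\tilde x_k\in B(x_\star,r)$ for all $k\ge Km$. Consequently, $x_n\to x_\infty\in S$ implies $\tilde x_n\to x_\infty$, and (3) implies (5).*

*Proof.* The set $\mathcal D_\star$ is closed and bounded, hence compact. Let $\mathcal Y$ be a compact neighborhood of it in the domain of $W$. Choose $a>0$ with $\{y\in\mathcal Y:W(y)\le2a\}\subset B(x_\star,r)$.

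As $r'\downarrow0$, the compact sets $\{(y,x)\in\mathcal D:d(x,x_\star)\le r'\}$ decrease to $\mathcal D_\star\times\{x_\star\}$. For small $r'$, every pair in this set therefore has three properties:

- $y$ lies in a fixed compact subset of the interior of $\mathcal Y$;
- $W(x)\le a$;
- $DW(y)[R_y^{-1}(x)]\le-c$ whenever $W(y)\ge a$.

For large $k_0$, uniform continuity of $DW$ shows that $\tilde x_k\in\mathcal Y$ for $k\ge m$, and that

$$W(\tilde x_k)\le\max\big\{2a,\ W(\tilde x_{k-1})-c/(2k)\big\}\qquad(k>m).$$

This also holds at a restart, where $W(\tilde x_k)\le a$. Since $W$ is bounded on $\mathcal Y$, we get $W(\tilde x_k)\le2a$ for all $k\ge Km$, for a suitable $K$. Finally, $T\le K\max(T_{r'},k_0)$, so Lemma 11 gives (5). ∎

**Lemma 16.** *Assume (3) and (5), with $r$ sufficiently small. Then $X_n=n\tilde\Delta_n-\sum_{k=1}^n\Delta_{k-1}$ is negligible.*

*Proof.* For small $u,v\in T_{x_\star}\mathcal M$, put $y=R_{x_\star}(u)$ and $x=R_{x_\star}(v)$. Write

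$$\varphi\big(R_y(tR_y^{-1}(x))\big)=u+t(v-u)+t\,g(t,u,v),$$

where $g$ is smooth for $t\in[0,1]$. We have $g(t,0,v)=0$ and $g(t,u,u)=0$. Hence $D_ug(t,0,0)=0$, and

$$\|g(t,u,v)\|\le C\|u\|(\|u\|+\|v\|).$$

For small $r$, no restart occurs after time $T$. Thus, for $k>T$,

$$k\tilde\Delta_k=(k-1)\tilde\Delta_{k-1}+\Delta_k+g_k,$$

where

$$\|g_k\|\le C\|\tilde\Delta_{k-1}\|\big(\|\tilde\Delta_{k-1}\|+\|\Delta_k\|\big)\le\tfrac12\|\tilde\Delta_{k-1}\|.$$

This holds also when $x_\infty\ne x_\star$, since all terms then vanish. In particular,

$$\|\tilde\Delta_k\|\le\Big(1-\frac1{2k}\Big)\|\tilde\Delta_{k-1}\|+\frac{\|\Delta_k\|}k.$$

As $\varphi$ is bounded, we obtain two pathwise bounds valid for every $n$:

$$\|\tilde\Delta_n\|\le C\Big(\frac{T\wedge n}n\Big)^{1/2}+\frac C{\sqrt n}\sum_{k=1}^n\frac{\|\Delta_k\|}{\sqrt k},\tag{18}$$

$$\|X_n\|\le C(T\wedge n)+C\sum_{k=1}^n\|\tilde\Delta_{k-1}\|\big(\|\tilde\Delta_{k-1}\|+\|\Delta_k\|\big).\tag{19}$$

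Since $T\wedge n=\sum_{k=0}^{n-1}\mathbf 1\{T>k\}$, Minkowski's inequality and (5) give

$$\|T\wedge n\|_2=O(n\gamma_n),\qquad\|T\wedge n\|_{4/3}=O\Big(\sum_{k\le n}\gamma_k^{3/2}\Big).$$

By (13) and (18), $\|\tilde\Delta_n\|_4=O(\sqrt{\gamma_n})$. Then (19) gives $\|X_n\|_2=O(n\gamma_n)$. Combining this with Lemma 14 yields $\|\tilde\Delta_n\|_2=O(n^{-1/2})$.

By Hölder's inequality, the $k$-th summand in (19) now has $L^{4/3}$ norm $O(\sqrt{\gamma_k/k})$. These norms sum to $O(\sqrt{n\gamma_n})$. Hence $X_n$ satisfies (15) and is negligible. ∎
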